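# Completeness of the Kuramoto reservoir beyond the edge of bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a reservoir computer built on the Kuramoto model is a linear combination of order parameters. Chiba, Taniguchi and Sumi stated that these are complete in $L^2$ over one turn of the collective phase when the coupling strength $K$ is slightly above the transition point $K_c$. This paper treats the whole range $K>K_c$ and general frequency distributions. If the frequency density is positive definite as a radial function on the plane, as the Gaussian, Lorentzian and Student densities are, an explicit formula gives completeness for every $K>K_c$. For an arbitrary distribution, completeness holds over less than half a turn. For even bounded densities, it holds over any proper part of a turn for all but countably many couplings, unless the density or its Hilbert transform is a polynomial on the range of locked frequencies. In that case half a turn is optimal. The earlier statement therefore needs a correction as well. For the uniform distribution, it fails on a countable dense set of couplings.

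## 1 Introduction

A reservoir computer drives a fixed dynamical system with an input signal and trains only a linear readout [9]. Universality is known for large families of reservoirs [8], but such theorems do not say at which parameter values a given system works. For a fluid reservoir, Goto, Nakajima and Notsu [7] observed the best performance near a Hopf bifurcation.

Chiba, Taniguchi and Sumi [2] called this principle the *edge of bifurcation* and studied it for the Kuramoto model. They showed that the order parameters of the driven synchronous state are $r_n(t)=c_ne^{in\eta(t)}$, where $\eta$ is the collective phase. For small inputs and nonzero mean frequency, they deduced that $\{r_n\}$ is complete in $L^2$ over one turn of $\eta$, provided that no $c_n$ vanishes. Their Theorem 4.6 and Corollary 4.7 assert that this holds for $K_c<K<K_c+\varepsilon$, when the frequency density $g$ is uniform, or is even, unimodal and $C^2$ with $g''(0)<0$. Other Kuramoto reservoirs have since been studied in [3, 4]. We know of no later result on this completeness problem.

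The aim of this paper is to remove the restrictions on the coupling, the distribution and the size of the input. The contributions are the following.

- **(All couplings)** If $g(|x|)$ is positive definite on $\mathbb R^2$, every $c_n$ is an integral of a sum of two squares and is positive. Completeness over a full turn then holds for all $K>K_c$, and we determine exactly which inputs are allowed. Conversely, this conclusion forces $g$ to have a nonnegative Fourier transform (Theorem 4.1).

- **(All distributions)** Every synchronous state is complete over less than half a turn, without any symmetry or regularity assumption. For even bounded densities there is a dichotomy: outside a countable set of couplings, the critical length is exactly half a turn or exactly one turn, and an explicit condition on $g$ decides which (Theorem 4.2).

- **(Exceptional couplings)** Theorem 4.6 and Corollary 4.7 of [2] do not hold in their stated generality. We give a smooth unimodal counterexample. For the uniform distribution, we show that the exceptional couplings are dense but are all transcendental multiples of the width (Section 5).

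- **(Size of the readout)** For Gaussian scale mixtures, the norm of the readout that produces a given nonconstant output decreases strictly in $K$ and diverges as $K\downarrow K_c$ (Section 6).

As in [2], the reservoir is taken in a synchronous state, and transients are not considered.

## 2 Kuramoto model

Let $g$ be a probability measure on $\mathbb R$. Its density, if there is one, is also written $g$. The continuous limit of the system $\dot\theta_j=\omega_j+\frac KN\sum_k\sin(\theta_k-\theta_j)$ is

$$
\partial_t\rho+\partial_\theta(\rho v)=0,\qquad v=\omega+K\operatorname{Im}(r_1e^{-i\theta}),\qquad r_n(t)=\int_{\mathbb R}\int_0^{2\pi}e^{in\theta}\rho(\theta,\omega,t)\,d\theta\,g(d\omega). \tag{2.1}
$$

Here $\rho(\cdot,\omega,t)$ is a probability measure on the circle, and $r_n$ is the $n$-th order parameter. For $a>0$ put

$$
\rho_a(\theta,\omega)=
\begin{cases}
\delta\big(\theta-\arcsin(\omega/a)\big), & |\omega|\le a,\\[2pt]
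\dfrac{1}{2\pi}\dfrac{\sqrt{\omega^2-a^2}}{|\omega-a\sin\theta|}, & |\omega|>a,
\end{cases}
$$

and let $c_n(a)$ be the order parameters of $\rho_a$. If

$$
Kc_1(a)=a, \tag{2.2}
$$

then $v=\omega-a\sin\theta$ and $\rho_a$ is a steady solution [10]. We call it a *synchronous state*. The interval $[-a,a]$ is its range of locked frequencies. For its stability, see [1, 5].

Define the continuous function

$$
\beta(x)=
\begin{cases}
e^{i\arcsin x}, & |x|\le1,\\
i\big(x-\operatorname{sgn}(x)\sqrt{x^2-1}\big), & |x|>1.
\end{cases}
$$

It satisfies

$$
0<|\beta(x)|\le\min(1,|x|^{-1}),\qquad |\arg\beta(x)|\le\frac\pi2,\qquad \beta(-x)=\overline{\beta(x)},\qquad \beta-\beta^{-1}=2ix. \tag{2.3}
$$

For $|\omega|>a$, the density $\rho_a(\cdot,\omega)$ is the Poisson kernel of the unit disc at the point $\beta(\omega/a)$. This gives the known formula (see [5, 13])

$$
c_n(a)=\int_{\mathbb R}\beta(\omega/a)^n\,g(d\omega),\qquad c_{-n}(a)=\overline{c_n(a)}\qquad(n\ge0). \tag{2.4}
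$$

Thus $c_n$ is continuous, $|c_n|\le1$, and $c_n(a)\to1$ as $a\to\infty$. If $g$ is even, $c_n$ is real.

We call $g$ *even and unimodal* if it is a bounded even density that is nonincreasing on $(0,\infty)$. This includes the uniform distribution. In this case put $K_c=2/(\pi g(0+))$. Equation (2.2) becomes

$$
\frac1K=\int_{-1}^1\sqrt{1-x^2}\,g(ax)\,dx .
$$

The right side decreases continuously from $1/K_c$ to $0$, strictly so once it is below $1/K_c$. Hence there is no synchronous state for $K<K_c$, and there is exactly one solution $a=a(K)$ for each $K>K_c$. The function $a(K)$ is continuous, strictly increasing and unbounded. If $g$ is strictly decreasing on $(0,\infty)$, then $a(K)\to0$ as $K\downarrow K_c$.

## 3 The Kuramoto reservoir

Let $\Omega,\alpha\in\mathbb R$, and let $u$ be a continuous real input on $[0,T]$. The reservoir of [2] is obtained by adding $\Omega+\alpha u(t)$ to the velocity in (2.1), so the natural frequencies are now $\Omega+\omega$. Put

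$$
\eta(t)=\Omega t+\alpha\int_0^tu(s)\,ds,\qquad \ell=\max_{[0,T]}\eta-\min_{[0,T]}\eta .
$$

A synchronous state gives the solution $\rho_a(\theta-\eta(t),\omega)$ of the driven equation. As in [2, Theorem 4.1], its order parameters are

$$
r_n(t)=c_n(a)e^{in\eta(t)},\qquad n\in\mathbb Z. \tag{3.1}
$$

A readout kernel $W(\theta)=\sum_{|n|\le M}w_ne^{in\theta}$ produces the output $y=\sum_{|n|\le M}w_nr_n$.

We call $\{r_n\}$ *complete* if its span is dense in $L^2(0,T)$, and *uniformly complete* if its span is dense in $C[0,T]$. The second property implies the first. Since $r_{-n}=\overline{r_n}$, real targets can then be approximated with real kernels. The setting of [2] is $|\alpha|\sup|u|<|\Omega|$ and $\ell=2\pi$.

Completeness depends on the set of missing modes

$$
Z(a)=\{n\ge1:\ c_n(a)=0\}.
$$

**Lemma 3.1.** *If $\{r_n\}$ is complete, then $\eta$ is strictly monotone and $\ell\le2\pi$. For strictly monotone $\eta$, the following hold.*

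*(a) If $Z(a)=\emptyset$ and $\ell\le2\pi$, the family is complete. If $Z(a)\ne\emptyset$ and $\ell=2\pi$, it is not complete.*

*(b) If $Z(a)$ contains all large odd integers or all large even integers, and $\ell>\pi$, the family is not complete.*

*(c) If $Z(a)$ has natural density zero and $\ell<2\pi$, the family is uniformly complete.*

*Proof.* Suppose that $t_1\ne t_2$ in $(0,T)$ satisfy $\eta'(t_j)\ne0$ and $\eta(t_2)-\eta(t_1)=p$. Choose disjoint neighbourhoods $O_1,O_2$ of these points that $\eta$ maps diffeomorphically onto intervals $X$ and $X+p$. For $0\ne h\in L^2(X)$ and $\kappa=\pm1$, let $f=|\eta'|h(\eta)$ on $O_1$, let $f=\kappa|\eta'|h(\eta-p)$ on $O_2$, and let $f=0$ elsewhere. Then $0\ne f\in L^2(0,T)$ and

$$
\int_0^Tfr_n\,dt=c_n(1+\kappa e^{inp})\int_Xh(x)e^{inx}\,dx. \tag{3.2}
$$

By the intermediate value theorem and Sard's theorem, such $t_1,t_2$ exist for every $p\in(0,\ell)$. They also exist for $p=0$ if $\eta$ is not monotone.

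Taking $\kappa=-1$ and $p=0$ or $2\pi$ shows that completeness requires $\eta$ to be monotone and $\ell\le2\pi$. If $\eta$ is constant on an interval, then so is every $r_n$. This proves the first assertion.

(a) If $\ell\le 2\pi$, every continuous function with compact support in $(0,T)$ equals $\Psi\circ\eta$ for a continuous $2\pi$-periodic $\Psi$. The Weierstrass theorem gives the first claim. If $\ell=2\pi$ and $c_m=0$, the function $\eta'e^{-im\eta}$ annihilates every $r_n$.

(b) Take $p=\pi$ in (3.2), and choose $\kappa$ so that $c_n(1+\kappa(-1)^n)=0$ for all but finitely many $n\in\mathbb Z$. Then choose $h\ne0$ annihilating the finitely many remaining exponentials.

(c) We use the classical passage to entire functions [18]. Suppose the family is not uniformly complete. Apply the Hahn–Banach theorem and transport the annihilating measure by $\eta$ and a translation. This gives a nonzero complex measure $\sigma$ on $[-\ell/2,\ell/2]$ such that $F(z)=\int e^{izx}\sigma(dx)$ satisfies

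$$
F\not\equiv0,\qquad |F(z)|\le\|\sigma\|e^{\ell|\operatorname{Im}z|/2},\qquad c_nF(n)=0\quad(n\in\mathbb Z). \tag{3.3}
$$

Let $\Lambda(s)$ count the zeros of $F$ in $0<|z|\le s$. Jensen's formula gives

$$
\int_1^R\frac{\Lambda(s)}s\,ds\le\frac{\ell R}{\pi}+O(\log R).
$$

Since $Z(a)$ has density zero, $\Lambda(s)\ge(2-o(1))s$. Hence $\ell\ge2\pi$. ∎

## 4 Approximation ability

Let $\Phi_2$ be the class of continuous even probability densities $g$ such that $x\mapsto g(|x|)$ is positive definite on $\mathbb R^2$. By Schoenberg's theorem [14], these are the densities of the form

$$
g(\omega)=\int_{[0,\infty)}J_0(b\omega)\,\nu(db) \tag{4.1}
$$

with a finite positive measure $\nu$. Here $J_\mu$ is the Bessel function of the first kind.

**Theorem 4.1.** *(i) Let $g\in\Phi_2$. For all $a>0$ and $n\ge1$,*

$$
c_n(a)=\frac{\pi a}{2}\int_{[0,\infty)}\Big[J_{\frac{n-1}2}\Big(\frac{ab}2\Big)^2+J_{\frac{n+1}2}\Big(\frac{ab}2\Big)^2\Big]\nu(db)>0. \tag{4.2}
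$$

*Consequently, at every synchronous state, $\{r_n\}$ is complete if and only if $\eta$ is strictly monotone and $\ell\le2\pi$.*

*(ii) Conversely, if $g$ is even and $Z(a)=\emptyset$ for all large $a$, then $\hat g(t):=\int e^{it\omega}g(d\omega)\ge0$ for all $t$.*

To state the second theorem, let $g$ be an even bounded density. Then $g\in L^2(\mathbb R)$, so its Hilbert transform

$$
Hg(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(s)}{\omega-s}\,ds
$$

is an odd function in $L^2(\mathbb R)$. Define

$$
a_*=\max\{a\ge0:\ g\text{ or }Hg\text{ agrees a.e. on }(-a,a)\text{ with a polynomial}\}.
$$

The maximum exists because the polynomial cannot change as the interval grows, and a nonzero function in $L^2(\mathbb R)$ is not a polynomial.

**Theorem 4.2.** *Let $\eta$ be strictly monotone.*

*(i) For every probability measure $g$ and every $a>0$, the family $\{r_n\}$ is uniformly complete if $\ell<\pi$.*

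*Suppose now that $g$ is an even bounded density.*

*(ii) If $0<a\le a_*$ and $\ell>\pi$, the family is not complete.*

*(iii) There is a countable set $E$, depending only on $g$, such that $Z(a)$ is finite for all $a\in(a_*,\infty)\setminus E$. For these $a$, the family is uniformly complete whenever $\ell<2\pi$.*

*(iv) Let $g$ be real analytic on $(0,a_1)$, where $0<a_1\le\infty$. Then either $a_*\ge a_1$, or $Z(a)=\emptyset$ for all but countably many $a\in(0,a_1)$. If $a_1=\infty$, the second alternative holds.*

**Remark 4.3.** (a) The class $\Phi_2$ contains all bounded scale mixtures of centred Gaussian densities. Among them are the Gaussian, Lorentzian and Student densities, and the densities proportional to $e^{-|\omega|^p}$ with $0<p\le2$.

(b) Theorem 4.2(i) also applies to finitely many oscillators. A phase-locked state with $r_1>0$ and all $|\theta_j|\le\pi/2$ is a synchronous state for $g=\frac1N\sum_j\delta_{\omega_j}$.

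Since $K\mapsto a(K)$ is injective, the two theorems and Lemma 3.1(a) give the following.

**Corollary 4.4 (beyond the edge of bifurcation).** *Let $g$ be even and unimodal, and let $\eta$ be strictly monotone. The order parameters of the driven synchronous state are complete in each of the following cases.*

| Further assumption on $g$ | Couplings | Range of the phase |
|---|---|---|
| $g\in\Phi_2$ | every $K>K_c$ | $\ell\le2\pi$ |
| real analytic on $(0,\infty)$ | all but countably many $K>K_c$ | $\ell\le2\pi$ |
| $a_*=0$ | all but countably many $K>K_c$ | $\ell<2\pi$ |
| none | every $K>K_c$ | $\ell<\pi$ |

The proof of Theorem 4.1 starts from the Fourier transform of $\beta^n$. Proving the positivity of Bessel integrals by means of squares is a classical device; see Gasper [6].

**Lemma 4.5.** *Let $n\ge1$ and $k_n=\operatorname{Re}\beta^n$. Then $k_n\in L^1(\mathbb R)$, and*

$$
\beta(x)^n=n\int_0^\infty e^{ixt}\frac{J_n(t)}t\,dt\qquad(x\in\mathbb R), \tag{4.3}
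$$

$$
\int_{\mathbb R}k_n(x)\cos(xt)\,dx=\pi n\frac{J_n(t)}t=\frac\pi2\big(J_{n-1}(t)+J_{n+1}(t)\big)\qquad(t>0). \tag{4.4}
$$

*Proof.* For $\operatorname{Re}s>0$ we have, by [17, §13.2],

$$
n\int_0^\infty e^{-st}\frac{J_n(t)}t\,dt=\big(\sqrt{1+s^2}-s\big)^n .
$$

The function $J_n(t)/t$ is bounded and is $O(t^{-3/2})$ at infinity. Letting $s\to-ix$ therefore gives (4.3).

The function $k_1$ has compact support, and $k_n$ is integrable for $n\ge2$ by (2.3). Fourier inversion applied to the real part of (4.3) gives the first equality in (4.4). The second is the usual recurrence for $J_n$. ∎

*Proof of Theorem 4.1.* (i) We use the representation $J_0(z)=\frac2\pi\int_0^{\pi/2}\cos(z\cos\phi)\,d\phi$ and Neumann's formula [17, §5.43]

$$
J_\mu(z)^2=\frac2\pi\int_0^{\pi/2}J_{2\mu}(2z\cos\phi)\,d\phi\qquad(\mu\ge0).
$$

Together with (4.4), they give for $s\ge0$

$$
\int_{\mathbb R}k_n(x)J_0(sx)\,dx=\int_0^{\pi/2}(J_{n-1}+J_{n+1})(s\cos\phi)\,d\phi=\frac\pi2\Big[J_{\frac{n-1}2}(s/2)^2+J_{\frac{n+1}2}(s/2)^2\Big].
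$$

Since $g$ is even, $c_n(a)=a\int k_n(x)g(ax)\,dx$. Insert (4.1). Fubini's theorem applies because $k_n\in L^1$, $|J_0|\le1$ and $\nu$ is finite. This proves the equality in (4.2).

The functions $J_\mu$ and $J_{\mu+1}$ have no common positive zero [17, §15.22]. Also $\nu((0,\infty))>0$, since $g$ is not constant. Hence $c_n(a)>0$, and Lemma 3.1 gives the last assertion.

(ii) Suppose that $Z(a)=\emptyset$ for all $a>A$. Each $c_n$ is real, is continuous and tends to $1$, so it is positive on $(A,\infty)$. Fix $t>0$. For each $\omega$ we have $\beta(t\omega/n)^n\to e^{it\omega}$ as $n\to\infty$. By dominated convergence,

$$
\hat g(t)=\lim_{n\to\infty}c_n(n/t)\ge0 .
$$

Since $\hat g$ is even and $\hat g(0)=1$, the proof is complete. ∎

Theorem 4.2 needs two more lemmas. The first identifies the $c_n$ as Chebyshev coefficients. Let $U_n$ be the Chebyshev polynomial of the second kind.

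**Lemma 4.6.** *Let $g$ be an even bounded density. For $n\ge1$ and $a>0$,*

$$
c_n(a)=i^{\,n-1}a\int_{-1}^1\sqrt{1-x^2}\,U_{n-1}(x)\,(g-iHg)(ax)\,dx. \tag{4.5}
$$

*Moreover, $a\le a_*$ if and only if $Z(a)$ contains all large odd integers or all large even integers.*

*Proof.* Put $f=i^{1-n}\beta^n$. For $x=\cos\vartheta$ with $0\le\vartheta\le\pi$, we have $f(x)=ie^{-in\vartheta}$. For $|x|>1$, the value $f(x)$ is purely imaginary. Hence

$$
s_n(x):=\operatorname{Re}f(x)=\sqrt{1-x^2}\,U_{n-1}(x)\,\mathbf 1_{[-1,1]}(x).
$$

By (4.3), $f$ is an $L^2$ function with only positive frequencies, so $f=s_n+iHs_n$. Substitute this in $c_n(a)=i^{n-1}a\int f(x)g(ax)\,dx$. The operator $H$ is skew-adjoint and commutes with positive dilations, which gives (4.5).

By parity, only $g$ contributes to (4.5) for odd $n$, and only $Hg$ contributes for even $n$. The $U_j$ form an orthogonal basis of $L^2\big((-1,1),\sqrt{1-x^2}\,dx\big)$. Thus $c_n(a)=0$ for all large odd $n$ exactly when the even function $g(a\,\cdot)$ is a polynomial on $(-1,1)$. The same reasoning applies to even $n$ and the odd function $(Hg)(a\,\cdot)$. ∎

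The second lemma is the main step. It shows that, for all but countably many $a$, two missing modes of the same parity force all modes of that parity between them to be missing. No regularity of $g$ is needed.

**Lemma 4.7.** *Let $g$ be any probability measure, and put $d_n=c_n/n$ for $n\ge1$.*

*(a) The sum $d_n+d_{n+2}$ is $C^1$ on $(0,\infty)$, and*

$$
a\frac{d}{da}(d_n+d_{n+2})=n\,d_n-(n+2)\,d_{n+2}. \tag{4.6}
$$

*(b) There is a countable set $E\subset(0,\infty)$ with the following property. If $a\notin E$, and $n<m$ are elements of $Z(a)$ of the same parity, then $n,n+2,\dots,m$ all belong to $Z(a)$.*

*Proof.* (a) Differentiating the last identity in (2.3) gives $(1+\beta^2)\beta'=2i\beta^2$ for $x\ne\pm1$. Hence the continuous function

$$
q=\frac{\beta^n}{n}+\frac{\beta^{n+2}}{n+2}
$$

satisfies $q'=2i\beta^{n+1}$ for $x\neq\pm1$. The right side is continuous, so $q\in C^1(\mathbb R)$. Using (2.3) again, we get $-xq'(x)=\beta(x)^n-\beta(x)^{n+2}$, which is bounded. We may therefore differentiate $d_n+d_{n+2}=\int q(\omega/a)\,g(d\omega)$ under the integral sign, and (4.6) follows.

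(b) Fix $n<m$ of the same parity. The set $S=\{a>0:c_n(a)=c_m(a)=0\}$ is closed in $(0,\infty)$. Let $P$ be its set of condensation points in $(0,\infty)$. By the Cantor–Bendixson theorem, $P\subset S$, the set $S\setminus P$ is countable, and $P$ has no isolated points. It suffices to show that $d_n,d_{n+2},\dots,d_m$ vanish on $P$, since we can then take for $E$ the union of the sets $S\setminus P$ over all pairs $n,m$.

Assume $P\neq\emptyset$, and restrict all functions to $P$. Define

$$
Df(a)=a\lim_{P\ni a'\to a}\frac{f(a')-f(a)}{a'-a}
$$

whenever the limit exists at every $a\in P$. If $Dd_j$ exists, then by (a) so does $Dd_{j+2}$, and

$$
(D+j+2)\,d_{j+2}=(j-D)\,d_j. \tag{4.7}
$$

Starting from $d_n=0$, induction shows that $D$ is defined on $V=\operatorname{span}\{d_n,d_{n+2},\dots,d_m\}$ and maps $V$ linearly into itself.

Suppose $V\ne\{0\}$, and let $k$ be the least of these indices for which $d_k$ is not the zero function on $P$. Then $n<k<m$, and (4.7) with $j=k-2$ gives $Dd_k=-kd_k$. Polynomials in $D$ commute, so repeated use of (4.7) yields

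$$
\Big[\prod_j(D+j+2)\Big]d_m=\Big[\prod_j(j-D)\Big]d_k=\Big[\prod_j(j+k)\Big]d_k\ne0,
$$

where $j$ runs over $k,k+2,\dots,m-2$. This contradicts $d_m=0$. ∎

*Proof of Theorem 4.2.* (i) We use Carlson's theorem [16, §5.81]: a function that is holomorphic on $\operatorname{Re}z\ge0$, is $O(e^{\tau|z|})$ there for some $\tau<\pi$, and vanishes at $0,1,2,\dots$, is identically zero.

Interpolate the order parameters by

$$
C(z)=\int_{\mathbb R}\exp\big(z\operatorname{Log}\beta(\omega/a)\big)\,g(d\omega),\qquad\operatorname{Re}z>0,
$$

where $\operatorname{Log}$ is the principal logarithm. By (2.3), the integrand has modulus at most $e^{\pi|\operatorname{Im}z|/2}$. Hence $C$ is holomorphic and satisfies the same bound. We have $C(n)=c_n(a)$ for $n\ge1$. Also $C(x)\to1$ as $x\downarrow0$, so $C\not\equiv0$.

If the family is not uniformly complete, there is an entire function $F$ satisfying (3.3). The product $C(z+1)F(z+1)$ vanishes at $0,1,2,\dots$ and is $O(e^{(\pi+\ell)|z|/2})$ on $\operatorname{Re}z\ge0$. For $\ell<\pi$, Carlson's theorem makes it identically zero. This is impossible, because neither factor is identically zero.

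(ii) This follows from Lemma 4.6 and Lemma 3.1(b).

(iii) Take $E$ from Lemma 4.7, and let $a\notin E$. If $Z(a)$ is infinite, it contains infinitely many integers of one parity. By Lemma 4.7(b), it contains all large integers of that parity, so $a\le a_*$ by Lemma 4.6. Hence $Z(a)$ is finite when $a>a_*$, and Lemma 3.1(c) applies.

(iv) We first show that $c_n$ is real analytic on $(0,a_1)$. The function $\beta$ is the continuous boundary value of $iz+\sqrt{1-z^2}$ from the upper half-plane. Use this expression also for $|z|<1$, and use $iz(1-\sqrt{1-z^{-2}})$ for $|z|>1$. These formulas define a bounded holomorphic function on

$$
G=\mathbb C\setminus\{z:|z|=1,\ \operatorname{Im}z\le0\}.
$$

Fix $a_0\in(0,a_1)$, and choose a small $\delta>0$ so that $g$ extends holomorphically to a neighbourhood of the disc $|\omega-a_0|\le\delta$. For real $a$ near $a_0$, consider

$$
c_n(a)=2\operatorname{Re}\int_0^\infty\beta(\omega/a)^ng(\omega)\,d\omega .
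$$

By Cauchy's theorem, the segment $[a_0-\delta,a_0+\delta]$ may be replaced by the upper semicircle over it. On the new path, $\omega/a_0$ stays at a positive distance from the compact set $\mathbb C\setminus G$. The new integral is therefore holomorphic in $a$ near $a_0$, and $c_n$ is real analytic.

If no $c_n$ vanishes identically on $(0,a_1)$, each has at most countably many zeros there, and the second alternative holds. Otherwise $d_n\equiv0$ on $(0,a_1)$ for some $n$. Then (4.6) shows that $d_{n+2}$ is a constant multiple of $a^{-n-2}$ on this interval. Since $d_{n+2}$ is bounded, it vanishes there. By induction, so does $d_{n+2j}$ for every $j\ge0$. Lemma 4.6 now gives $a_*\ge a_1$. This cannot happen for $a_1=\infty$, because $a_*$ is finite. ∎

**Error estimate.** When $Z(a)=\emptyset$, the outputs of kernels of degree at most $M$ are exactly the trigonometric polynomials in $\eta$ of degree at most $M$. Suppose the target is $\Psi\circ\eta$, where $\Psi$ is $2\pi$-periodic and its $p$-th derivative is Hölder continuous with exponent $\lambda\in(0,1]$. Jackson's theorem then gives a uniform error $O(M^{-p-\lambda})$, with a constant independent of $K$.

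## 5 Exceptional couplings

This section shows that the exceptions in Section 4 do occur. We begin with the uniform distribution.

**Theorem 5.1.** *Let $g$ be uniform on $[-\gamma,\gamma]$, so that $K_c=4\gamma/\pi$. Put $B=\{K>K_c:Z(a(K))\ne\emptyset\}$.*

*(i) The set $B$ is countable and dense in $(K_c,\infty)$.*

*(ii) If $K>K_c$ and $K/\gamma$ is algebraic, then $K\notin B$.*

*(iii) For every $K>K_c$, the family $\{r_n\}$ is uniformly complete if $\eta$ is strictly monotone and $\ell<2\pi$.*

*Proof.* For $K>K_c$ we have $a>\gamma$. Write $\gamma/a=\sin\phi$ with $0<\phi<\pi/2$. By (2.4),

$$
c_n=\frac1{\sin\phi}\int_0^\phi\cos n\theta\cos\theta\,d\theta .
$$

Evaluating the integral and using (2.2), we obtain

$$
K=\frac{2\gamma}{\phi+\sin\phi\cos\phi},\qquad c_n=\frac{n\sin n\phi\cos\phi-\cos n\phi\sin\phi}{(n^2-1)\sin\phi}\quad(n\ge2). \tag{5.1}
$$

The map $\phi\mapsto K$ is a homeomorphism from $(0,\pi/2)$ onto $(K_c,\infty)$, and $c_1>0$.

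(i) Each $c_n$ has finitely many zeros in $\phi$, so $B$ is countable. At $\phi=j\pi/n\in(0,\pi/2)$ we have $c_n=(-1)^{j+1}/(n^2-1)$. Thus $c_n$ vanishes between any two consecutive such points. Letting $n\to\infty$ proves density.

(ii) The numerator of $c_n$ in (5.1) equals

$$
\tfrac{n-1}2\sin(n+1)\phi+\tfrac{n+1}2\sin(n-1)\phi .
$$

If it vanishes, then $e^{i\phi}$ is algebraic, and so is $\sin\phi\cos\phi$. The Hermite–Lindemann theorem says that $e^z$ is transcendental for algebraic $z\ne0$. Hence $\phi$ is transcendental, and by (5.1) so is $K/\gamma$.

(iii) If $c_n=0$, then (5.1) gives $0<|\sin n\phi|\le(\tan\phi)/n$. For rational $\phi/\pi$, this holds for only finitely many $n$. For irrational $\phi/\pi$, it holds only on a set of density zero, since $n\phi$ is equidistributed modulo $\pi$. Apply Lemma 3.1(c). ∎

The values $\gamma=1/2$ and $K=0.65$ used in the experiments of [2] fall under (ii).

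**Example 5.2 (half a turn is optimal).** Let $g$ be an even $C^\infty$ density that is strictly decreasing on $(0,\infty)$ and equals $A_0-A_1\omega^2$ on $[-\delta,\delta]$, with $A_0,A_1>0$. By (4.5),

$$
c_5(a)=c_7(a)=c_9(a)=\dots=0\qquad(0<a\le\delta).
$$

So for every $K>K_c$ close enough to $K_c$, completeness fails as soon as $\ell>\pi$.

This density and the uniform density both satisfy the hypotheses of [2, Theorem 4.6 and Corollary 4.7], and both violate the conclusions. The argument there takes an intermediate point $\xi$ from the second mean value theorem and treats it as close to $1$ for all $n$ at once, which that theorem does not guarantee. For $g\in\Phi_2$, Corollary 4.4 establishes the conclusions with $\varepsilon=\infty$.

**Example 5.3 (the set $E$ is needed).** Let $g$ be proportional to $(1-2\omega^2)^2/\sqrt{1-\omega^2}$ for $|\omega|<1/\sqrt2$, and zero elsewhere. Then $c_n(1)$ is proportional to

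$$
\int_{-\pi/4}^{\pi/4}(1+\cos4\theta)\cos n\theta\,d\theta,
$$

so $Z(1)\supset\{8,12,16,\dots\}$. Nevertheless $a_*<1$. Indeed, $g$ is not a polynomial on $(-1,1)$. Neither is $Hg$, since on $(1/\sqrt2,\infty)$ it is analytic, is positive and tends to zero.

**Example 5.4 (a sharp threshold in the exponent).** Let $g$ be proportional to $e^{-|\omega|^p}$ with $p>0$. Then $Z(a(K))=\emptyset$ for every $K>K_c$ if and only if $p\le2$.

For $p\le2$ this follows from Theorem 4.1(i). For $p>2$, the function $\hat g$ takes negative values. Otherwise $g/g(0)$ would be a characteristic function with vanishing second derivative at $0$, and hence constant. By Theorems 4.1(ii) and 4.2(iv), the exceptional couplings then form a countable unbounded set.

**Example 5.5 (the plane cannot be replaced by the line).** For $0<\delta<1$, the density

$$
g(\omega)=C_\delta\,e^{-\omega^2/2}\Big(1+\frac{\delta^2}2\cos\frac\omega\delta\Big)
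$$

is even and unimodal, and $\hat g>0$. Fix $\tau>0$ with $J_5(\tau)<0$. The function $k_5=\sqrt{1-x^2}\,U_4(x)\mathbf 1_{[-1,1]}$ is orthogonal to $1$ and $x^2$, so (4.4) gives

$$
\frac{c_5(\tau\delta)}{C_\delta\tau\delta}=\frac{5\pi J_5(\tau)}{2\tau}\,\delta^2+O(\delta^4).
$$

This is negative for small $\delta$. Since $c_5(a)\to1$ as $a\to\infty$, the function $c_5$ has a zero.

Thus positive definiteness on $\mathbb R^2$ is sufficient for completeness over a full turn at every coupling, while the condition $\hat g\ge0$ is necessary but not sufficient. We do not determine the exact class between these two conditions.

## 6 Size of the readout

Suppose that $\ell>0$ and $Z(a)=\emptyset$. Let $\Psi(x)=\sum_{|n|\le M}\Psi_ne^{inx}$ be a nonconstant trigonometric polynomial. By (3.1), exactly one kernel $W_K$ of finite degree has the output $\Psi\circ\eta$, and

$$
\|W_K\|_{L^2(0,2\pi)}^2=2\pi\sum_{|n|\le M}\frac{|\Psi_n|^2}{|c_n(a)|^2}. \tag{6.1}
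$$

This norm measures how strongly the readout amplifies errors in the order parameters.

**Theorem 6.1.** *Let $g$ be a bounded scale mixture of centred Gaussian densities. For every $n\ge1$, the function $c_n(a(K))$ increases strictly from $0$ to $1$ on $(K_c,\infty)$. Consequently $\|W_K\|_{L^2}$ decreases strictly from $\infty$ to $\|\Psi\|_{L^2(0,2\pi)}$.*

*Proof.* For the standard Gaussian, (4.1) holds with $\nu(db)=(2\pi)^{-1/2}be^{-b^2/2}\,db$. Weber's integral [17, §13.31] reads

$$
\int_0^\infty be^{-b^2/2}J_\mu(ab/2)^2\,db=e^{-a^2/4}I_\mu(a^2/4),
$$

where $I_\mu$ is the modified Bessel function. Hence (4.2) becomes

$$
c_n(a)=\sqrt{\frac{\pi x}2}\,e^{-x}\big(I_\mu(x)+I_{\mu+1}(x)\big),\qquad x=\frac{a^2}4,\quad\mu=\frac{n-1}2. \tag{6.2}
$$

The recurrences $I_\mu'=I_{\mu+1}+\mu I_\mu/x$ and $I_{\mu+1}'=I_\mu-(\mu+1)I_{\mu+1}/x$ give

$$
\frac{dc_n}{dx}=\frac n2\sqrt{\frac{\pi}{2x}}\,e^{-x}\big(I_\mu(x)-I_{\mu+1}(x)\big).
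$$

This is positive, because $I_\mu(x)$ is strictly decreasing in $\mu\ge0$ [12, §10.37].

For a mixture, $c_n(a)$ is an average of the functions (6.2) evaluated at $a/s$, where $s$ is the standard deviation of a component. It is therefore strictly increasing in $a$. By (2.3) and (2.4), its limits at $0$ and $\infty$ are $0$ and $1$. Finally, $a(K)$ increases from $0$ to $\infty$, and (6.1) gives the last assertion. ∎

For $n=1$, formula (6.2) gives the known Gaussian self-consistency equation; see, for example, [15]. The same Bessel expressions occur as the trigonometric moments of the projected normal distribution in directional statistics; for that distribution see [11].

For Gaussian scale mixtures, then, the bifurcation is the point where completeness begins. Increasing the coupling preserves completeness and strictly reduces the readout norm (6.1).
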